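# Cache use for arbitrary stencil operators and the geometry of foams

Claude

*Autonomous unpublished manuscript*

## Abstract

We study one application of a linear stencil operator on a large $d$-dimensional grid, using a cache of $S$ one-word lines. The stencil is fixed, its differences generate $\mathbb Z^d$, and $S\to\infty$. Write the least number of loads per grid point as $1+\gamma S^{-1/(d-1)}$. On grids whose interference lattice has no short vector, we determine $\gamma$ within a factor $1+O(\log d/d)$, uniformly over all stencils. The answer is expressed through the least wall area of a foam, with a surface tension defined by the stencil.

The lower bound holds for every program with a data-independent access sequence, whatever differentiable operations it performs in cache. The upper bound only reorders the grid points, and holds on a direct-mapped cache with the standard array layout when results bypass the cache. The bounds are within a factor 4 in every dimension and within $\sqrt2$ in dimensions two and three. They coincide for box stencils. For star stencils the best previous bounds differed by a factor of about $d/e$.

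## 1. Introduction

A stencil computation does little arithmetic per word, so its cost is largely that of moving data. Every input must be loaded once. A program can only economize on the loads beyond these, and it is natural to ask how many of them are unavoidable and how near a simple cache can come to that number.

Frumkin and Van der Wijngaart [4] showed that pointwise evaluation of a star stencil needs $\Omega(S^{-1/(d-1)})$ extra loads per point. For direct-mapped caches they achieved $O(S^{-1/d})$ on *favorable* grids, those whose interference lattice has no short vector; see also [5]. They listed the dependence on the size of the stencil as a subject for further study.

Leopold [11] and then Hupp and Jacob [8] studied the coefficient of $S^{-1/(d-1)}$. For pointwise evaluation of star stencils, with a fully associative cache and specially designed layouts, the bounds of [8] match for $d=2$. They differ by a factor $\sqrt2$ for $d=3$, and by $(d!)^{1/(d-1)}\approx d/e$ in general. The gap arises because the lower bound comes from the octahedron, whereas an algorithm needs shapes that fill space.

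We show that the relevant quantity is the least wall area of a partition of space into cells of bounded volume, as in Kelvin's foam problem. It defines a number $\Phi(K)$ for each stencil $K$. In the model of Section 2 we prove three results.

1. No program has a coefficient below $\Phi(K)$ (Theorem 1). This includes programs that use partial sums, factorizations, fast transforms or encoded intermediate data.
2. For $d\ge3$, on every favorable grid, a reordering of the points achieves $(1+O(\log d/d))\Phi(K)$ on a direct-mapped cache (Theorem 2). In high dimension, therefore, associativity, layout and algebra together save only a vanishing fraction of the extra loads.
3. On the same grids and caches, a prism enclosing the difference body of the stencil gives an explicit upper bound (Theorem 3). This bound is exact for box stencils.

The table gives the resulting coefficients. The constants of [8] are halved, because that paper charges a write for every repeated read.

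| Stencil | Bounds of [8] | Bounds proved here |
|---|---|---|
| 5-point star, $d=2$ | $2$ | $2$ |
| 7-point star, $d=3$ | $4/\sqrt3\approx2.31$ to $3.27$ | above $4/\sqrt3$, at most $\sqrt8\approx2.83$ |
| 13-point star, $d=3$ | | above $6.53$, at most $8$ |
| 27-point box, $d=3$ | | $4\sqrt2$ |
| $(2d+1)$-point star, $d\to\infty$ | $2e$ to about $2d$ | $(1+o(1))\Phi(K)$, between $2e$ and $4e$ |

The number $\Phi(K)$ is defined by a minimization. We evaluate it in closed form only within a factor $2^{d/(d-1)}$ in general, and we do not find its exact value for star stencils with $d\ge3$.

Several of our tools are borrowed. Dividing a program into phases is due to Hong and Kung [7], and bounding information flow between inputs and outputs goes back to Grigoriev [6]. Ruzsa [18] showed that convex hulls govern asymptotic isoperimetry in $\mathbb Z^d$. Partitions by random translates of a body appear in [2, 9, 16]. Equidistribution of lattices was applied to a related problem on circulant graphs in [14]. For Euclidean area and convex lattice tiles, the high-dimensional Kelvin problem was recently solved by Novaga and Song [17]; we do not use their result.

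## 2. Cache model and definitions

Fix $d\ge2$ and a finite *stencil* $K\subset\mathbb Z^d$. We assume that $K-K$ generates $\mathbb Z^d$, since otherwise the computation splits into independent parts. A *grid* $G$ is an $n_1\times\dots\times n_d$ box of integer points, and $R=\{x: x+K\subset G\}$. The task is to compute

$$q(x)=\sum_{k\in K}c_k(x)\,u(x+k),\qquad x\in R .$$

The coefficients $c_k(x)$ are nonzero real numbers, available at no cost. We write $q=Au$, and $A[X,Y]$ for the submatrix with rows $X$ and columns $Y$.

A *program* has $S+1$ words of fast storage, namely the cache and an accumulator. It is a sequence of instructions that does not depend on $u$. An instruction loads one word from memory, stores one word, or replaces the contents of fast storage by any differentiable function of them. Initially the memory holds each $u(y)$ once, and all other words are constants. At the end each $q(x)$ must occupy its own memory word. Only loads are counted. The first load of an input word is *cold*, and every other load is a *replacement load*.

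A *traversal* is a much more restricted program. It evaluates the points of $R$ one at a time on a direct-mapped cache. The word $u(y)$ can occupy only the slot

$$y_1+n_1y_2+\dots+n_1\cdots n_{d-1}y_d \pmod S .$$

Results go from the accumulator to memory, so only $u$ is cached. The vectors mapped to slot $0$ form the *interference lattice* $L$ of [4], which has determinant $S$.

Put $\lambda=S^{1/(d-1)}$. A program with $\mu$ loads has *overhead*

$$\gamma=\lambda\,(\mu/|G|-1).$$

Throughout, $S\to\infty$ along a sequence, with grids satisfying $\min_i n_i/\lambda\to\infty$. Let $\gamma_{\rm any}$ be the lower limit of the least overhead of a program. Let $\gamma_{\rm dm}$ be the upper limit of the least overhead of a traversal. Thus $\gamma_{\rm any}\le\gamma_{\rm dm}$. Limits in $d$ are always taken after the limit in $S$.

The grids are *favorable* if all nonzero vectors of $L$ have length at least $cS^{1/d}$, with $c>0$ independent of $S$. For example, this holds when $n_1,\dots,n_{d-1}$ are congruent to $\lfloor S^{1/d}\rfloor$ modulo $S$.

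The *difference body* of the stencil is $B=\operatorname{conv}(K-K)$. Let $\|\cdot\|$ be the norm with unit ball $B$, and let $h(\nu)=\max_{b\in B}\nu\cdot b$. The *weight* of a hypersurface with unit normal $n$ is the integral of $h(n)$ over it. For a set $E$ of finite perimeter [12], $P(E)$ is the weight of its reduced boundary $\partial^*E$, and $P(E;Q)$ is the weight of the part inside $Q$.

For a positive integer $T$ let $Q_T=(0,T)^d$. Let $F(T)$ be the infimum of $\frac12\sum_jP(E_j;Q_T)$ over finite partitions of $Q_T$ into sets of volume at most 1. We define the *Kelvin constant* $\kappa$ and two further quantities:

$$\kappa=\sup_T\frac{F(T)}{T^d},\qquad \Phi(K)=(d-1)\Big(\frac\kappa d\Big)^{\frac d{d-1}},\qquad \Gamma(Z)=\frac{d-1}2\Big(\frac{\operatorname{vol}Z}2\Big)^{\frac1{d-1}} .$$

Here $Z$ is any convex body. Appendix A shows that

$$\tfrac d2(\operatorname{vol}B)^{1/d}\le\kappa\le d(\operatorname{vol}B)^{1/d},\qquad\text{hence}\qquad \Gamma(B)\le\Phi(K)\le2^{\frac d{d-1}}\Gamma(B). \tag{1}$$

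## 3. A lower bound for cache loads for arbitrary programs

**Theorem 1.** *For every stencil and every sequence of grids as in Section 2, $\gamma_{\rm any}\ge\Phi(K)$.*

A general program need not keep any recognizable grid value in cache. We therefore measure boundaries by ranks. For $O\subset R$, $I\subset G$ and $X\subset R$, the *cut rank* of the pair $(O,I)$ on $X$ is

$$\sigma(X)=\operatorname{rank}A[X\cap O,\;G\setminus I]+\operatorname{rank}A[X\setminus O,\;I].$$

Let $N_b(X)$ be the number of $x\in X\cap O$ with $x+b\in X\setminus O$.

**Lemma 1.**

*(a) If $X_1,X_2,\dots\subset X$ and the sets $X_i+K$ are disjoint, then $\sigma(X)\ge\sum_i\sigma(X_i)$.*

*(b) The cut rank of $(O\cup O',I\cup I')$ is at most the sum of those of $(O,I)$ and $(O',I')$.*

*(c) For $b\in K-K$ we have $N_b(X)\le|K|\,\sigma(X)$. If $b$ is a vertex of $B$, then $N_b(X)\le\sigma(X)$.*

*Proof.* In (a), rows from different sets $X_i$ have disjoint supports. For (b), split the first matrix by rows and the second by columns.

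For (c), write $b=k-k'$ with $k,k'\in K$, and let $x$ be counted by $N_b(X)$. If $x+k\notin I$, put $x$ into a set $X_1$. Then row $x$ of the first matrix is nonzero in column $x+k$. If $x+k\in I$, put $x+b$ into a set $X_2$. Then row $x+b$ of the second matrix is nonzero in column $(x+b)+k'$. So $|X_1|+|X_2|=N_b(X)$.

Every column has at most $|K|$ nonzero entries, and a maximal independent set of columns meets every nonzero row. This gives the first inequality.

If $b$ is a vertex, some functional $\xi$ has $k$ as its only maximizer and $k'$ as its only minimizer on $K$. For distinct $x,x'\in X_1$, a nonzero entry in row $x$ and column $x'+k$ forces $\xi(x')<\xi(x)$. Hence $A[X_1,X_1+k]$ is triangular with nonzero diagonal. The same argument with $-\xi$ applies to $A[X_2,X_2+k']$. ∎

Now divide a program into $J$ consecutive phases. Let $I_j$ be the set of inputs whose cold load occurs in phase $j$. Let $O_j$ be the set of outputs whose final store occurs there. Write $\sigma_j$ for the cut rank of $(O_j,I_j)$, and $\rho$ for the number of replacement loads.

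**Lemma 2.** $\sum_j\sigma_j(R)\le2\rho+2(S+1)J$.

*Proof.* The *origin* of a replacement load is the phase in which the fetched word was last stored. For an original input word, it is the phase of the cold load. An initial constant has no origin. Suppose $a_j$ replacement loads occur in phase $j$ and $b_j$ have origin $j$. Then $\sum a_j=\rho$ and $\sum b_j\le\rho$.

Fix $u$ on $I_j$ and vary the other inputs. The outputs in $O_j$ are determined by fast storage at the start of phase $j$ and by $a_j$ fetched words. By the chain rule,
$$\operatorname{rank}A[O_j,G\setminus I_j]\le S+1+a_j .$$

Next vary $u$ on $I_j$ only. Earlier phases are unaffected. Later phases are determined by fast storage at the end of phase $j$ and by the $b_j$ fetched words of origin $j$. Hence
$$\operatorname{rank}A[R\setminus O_j,I_j]\le S+1+b_j .$$

Summing over $j$ proves the lemma. ∎

*Proof of Theorem 1.* Consider programs whose overheads tend to a finite limit $\gamma$ along a subsequence. At least $|R|=|G|(1-o(1/\lambda))$ loads are cold, so $\lambda\rho/|G|\le\gamma+o(1)$.

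Fix $t>0$ and a positive integer $T$, and put $M=\lceil t\lambda\rceil$. Choose $J=\lceil|R|/M^d\rceil$ phases with $|O_j|\le M^d$.

*Choosing a window.* Place $(1-o(1))|G|/(TM)^d$ cubes of side $TM$ in $R$, separated by gaps of bounded width so that their sums with $K$ are disjoint. By Lemmas 1(a) and 2, one of these cubes, $W$, satisfies

$$M^{1-d}\sum_j\sigma_j(W)\le2T^d\big(t\gamma+t^{1-d}\big)+o(1). \tag{2}$$

Merge two pairs $(O_j,I_j)$ whenever they have at most $M^d$ outputs in $W$ together. By Lemma 1(b), this preserves (2). At most $2T^d+1$ pairs remain, and along a subsequence their number is constant.

*Passing to a foam.* Translate the corner of $W$ to the origin. Replace each point of $O_j\cap W$ by a unit cube, and scale by $1/M$. This partitions $Q_T$ into sets of volume at most 1.

Each vector $\pm e_i$ is a fixed sum of vectors of $K-K$. If $x\in O_j$ and $x\pm e_i\notin O_j$, some step of the corresponding path leaves $O_j$. Only $O(M^{d-1})$ of these paths leave $W$. So Lemma 1(c) and (2) show that the scaled sets have bounded perimeter. By compactness [12], a subsequence converges in $L^1$ to a partition $E_1,\dots,E_m$ of $Q_T$ into sets of finite perimeter and volume at most 1.

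*Bounding its weight.* We claim that

$$\liminf M^{1-d}\sigma_j(W)\ge P(E_j;Q_T). \tag{3}$$

For each vertex $b$ of $B$ take a smooth function $\phi_b:Q_T\to[0,1]$, such that the supports are compact and disjoint. Let $X_b$ consist of the points $x$ and $x+b$ with $\phi_b(x/M)>0$. For large $M$ these sets lie in $W$, and the sets $X_b+K$ are disjoint. Lemma 1(a) and (c) give

$$\sigma_j(W)\ge\sum_b\sum_x\phi_b\Big(\frac xM\Big)\big(1_{O_j}(x)-1_{O_j}(x+b)\big)=\sum_b\sum_{x\in O_j}\Big(\phi_b\Big(\frac xM\Big)-\phi_b\Big(\frac{x-b}M\Big)\Big).$$

After multiplication by $M^{1-d}$, the right side tends to

$$\sum_b\int_{E_j}b\cdot\nabla\phi_b=\int_{\partial^*E_j}\sum_b\phi_b\;b\cdot n ,$$

where $n$ is the outer normal. Split $\partial^*E_j\cap Q_T$ according to a vertex $b$ with $b\cdot n=h(n)$. Approximate each part from within by a compact set, and let $\phi_b$ decrease to its indicator. This proves (3).

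Combining (2) and (3) gives $F(T)/T^d\le t\gamma+t^{1-d}$ for every $T$. Therefore $\gamma\ge\kappa/t-t^{-d}$. The choice $t^{d-1}=d/\kappa$ yields $\gamma\ge\Phi(K)$. ∎

## 4. An upper bound for cache loads. Foam fitting algorithm

**Theorem 2.** *Let $d\ge3$ and let the grids be favorable. For every stencil as in Section 2,*

$$\gamma_{\rm dm}\le\eta_d\,\Phi(K),\qquad \eta_d=\Big(\frac d{d-1}\Big)^2(7d^2)^{\frac1{d-1}}=1+O\Big(\frac{\log d}d\Big).$$

We will sweep the cells of a foam by parallel planes. A cell contains on the order of $\lambda S$ points, far more than the cache holds. However, only interference vectors nearly parallel to the planes can do harm.

Let $\tau\in\mathbb R^d$ satisfy $h(\tau)\le1$. A *conflict vector* for $\tau$ is a nonzero $l\in L$ with $|\tau\cdot l|\le1$.

**Lemma 3.** *Let $X\subset R$, and suppose no two points of $X+K$ differ by a conflict vector. If $X$ is evaluated in nondecreasing order of $\tau\cdot x$, each word of $X+K$ is loaded at most once.*

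*Proof.* Suppose $y=x_1+k_1$ is loaded for $x_1$, is evicted by $y'=x_2+k_2$, and is requested again as $y=x_3+k_3$. Then $y'-y\in L\setminus\{0\}$ and $\tau\cdot x_1\le\tau\cdot x_2\le\tau\cdot x_3$. Consequently
$$-1\le\tau\cdot(k_2-k_1)\le\tau\cdot(y'-y)\le\tau\cdot(k_2-k_3)\le1 .$$
So $y'-y$ is a conflict vector, contrary to assumption. ∎

A small tilt of the planes changes the conflict vectors greatly. This lets us prescribe them without changing the grid. Call a lattice $\Lambda$ of rank $d-1$ *admissible* if $\Lambda\subset\nu^\perp$ and $\det\Lambda=|\nu|$ for some $\nu$ with $h(\nu)<1$. The next lemma is proved in Appendix B.

**Lemma 4.** *Let the grids be favorable and let $\Lambda$ be admissible. There are vectors $\tau_S$ with $h(\tau_S)\le1$ such that, for each fixed $C$, all conflict vectors $l$ with $|l|\le C\lambda$ satisfy $\operatorname{dist}(l/\lambda,\Lambda\setminus\{0\})=o(1)$ uniformly.*

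A *cell* is a finite union of closed $d$-dimensional simplices. A *periodic foam* consists of cells $E_1,\dots,E_m$ whose translates by a full-rank lattice $\Pi$ tile $\mathbb R^d$. Its *wall density* is
$$\omega=\frac1{2\det\Pi}\sum_jP(E_j).$$
The foam *fits* $\Lambda$ if no cell contains two points differing by a nonzero vector of $\Lambda$. The lattices $\Pi$ and $\Lambda$ need not be related.

Given such a foam, the *foam fitting algorithm* is as follows.

```
choose tau by Lemma 4
scale the foam by lambda and shift it by a vector z
assign each point of R to one cell containing it
for each cell
    for the points x assigned to it, in nondecreasing order of tau.x
        compute q(x)
```

**Lemma 5.** *Let $d\ge2$ and let the grids be favorable. If a periodic foam of wall density $\omega$ fits an admissible lattice, then $\gamma_{\rm dm}\le\omega$.*

*Proof.* The compact sets $E_j-E_j$ have positive distance from $\Lambda\setminus\{0\}$. By Lemma 4, for large $S$ no two points of $\lambda E_j+K$ differ by a conflict vector. By Lemma 3, the word $u(y)$ is then loaded at most once for each cell $E$ with $y\in\lambda E+z+K$.

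Choose $z$ uniformly modulo $\lambda\Pi$. For each $y$, the expected number of such cells is

$$\frac1{\lambda^d\det\Pi}\sum_j\operatorname{vol}(\lambda E_j+K). \tag{4}$$

Put $h_K(n)=\max_{k\in K}k\cdot n$. Away from faces of codimension two, adding $K$ moves a facet outward by $h_K(n)$. Thus

$$\operatorname{vol}(\lambda E_j+K)=\lambda^d\operatorname{vol}E_j+\lambda^{d-1}\int_{\partial E_j}h_K(n)+O(\lambda^{d-2}).$$

Modulo $\Pi$, every wall occurs with both normals, and $h_K(n)+h_K(-n)=h(n)$. So (4) equals $1+\omega/\lambda+O(\lambda^{-2})$. Sum over $y\in G$ and take a shift that is no worse than the average. ∎

It remains to show that a nearly optimal foam can be made to fit an admissible lattice at small cost.

*Proof of Theorem 2.* Put

$$\theta=\frac1{7(d-1)},\qquad \beta=\Big(\frac{2}{7d^2\operatorname{vol}B}\Big)^{\frac1{d-1}},\qquad V=\operatorname{vol}(\beta B).$$

Fix any $\omega>\kappa V^{-1/d}$. By (1), $d/\beta\le2\omega$.

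*A random lattice.* Choose $\nu$ uniformly in $B^\circ=\{h\le1\}$. Then choose $\Lambda$ from the invariant probability measure on lattices of determinant $|\nu|$ in $\nu^\perp$. Almost surely $\Lambda$ is admissible. Write $\Lambda'=\Lambda\setminus\{0\}$.

Since $d-1\ge2$, Siegel's theorem [19] applies. It states that, given $\nu$, the expected number of points of $\Lambda'$ in a Borel set $Y$ is $\operatorname{vol}_{d-1}(Y\cap\nu^\perp)/|\nu|$. Hence

$$\mathbb E\,|\Lambda'\cap Y|=\int_{B^\circ}\frac{\operatorname{vol}_{d-1}(Y\cap\nu^\perp)}{|\nu|\operatorname{vol}B^\circ}\,d\nu=\int_Y\frac{\operatorname{vol}_{d-1}(B^\circ\cap y^\perp)}{|y|\operatorname{vol}B^\circ}\,dy .$$

The two integrals are the two orders of integrating $\delta(\nu\cdot y)/\operatorname{vol}B^\circ$ over $B^\circ\times Y$.

The body $B^\circ$ contains two cones of height $\|y\|/|y|$ over $B^\circ\cap y^\perp$, one on each side. So the last integrand is at most $d/(2\|y\|)$. Among sets of volume at most $V$, the integral of this function is largest for $\beta B$. Therefore

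$$\operatorname{vol}Y\le V\quad\Longrightarrow\quad\mathbb E\,|\Lambda'\cap Y|\le\frac{d^2\beta^{d-1}\operatorname{vol}B}{2(d-1)}=\theta. \tag{5}$$

*The initial foam.* By [1], a finite partition of a cube into sets of finite perimeter is an $L^1$ limit of polyhedral partitions, with convergence of the total weight. Apply this to a nearly optimal partition for $F(T)$ with $T$ large, and rescale. The boundary of the cube contributes only $O(T^{d-1})$. We obtain a cube $Q$ tiled by cells $E_j$ with

$$\operatorname{vol}E_j<V,\qquad\sum_jP(E_j)<2\omega\operatorname{vol}Q .$$

For small $\varepsilon>0$, the open polyhedral sets $U_j=E_j+(-\varepsilon,\varepsilon)^d$ satisfy the same two inequalities.

*Removing conflicts.* Let

$$D_j=\operatorname{int}E_j\cap\bigcup_{l\in\Lambda'}(U_j+l).$$

A point $x$ lies in $D_j$ only if $\Lambda'$ meets $x-U_j$. By (5), $\mathbb E\sum_j\operatorname{vol}D_j\le\theta\operatorname{vol}Q$.

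The wall separating $D_j$ from the rest of $E_j$ lies in the sets $E_j\cap(\partial U_j+l)$. A point $y\in\partial U_j$ contributes to them once for each $l\in\Lambda'\cap(E_j-y)$. By (5), the total weight $w$ of these walls satisfies
$$\mathbb E\,w\le\theta\sum_jP(U_j)\le2\theta\omega\operatorname{vol}Q .$$

Using $2d/\beta\le4\omega$, we get

$$\mathbb E\Big[w+\frac{2d}\beta\sum_j\operatorname{vol}D_j\Big]\le6\theta\omega\operatorname{vol}Q .$$

Also by (5), $\Lambda'$ avoids $\beta B$ with probability at least $1-\theta\ge6/7$. So we can fix an admissible $\Lambda$ such that $\Lambda'$ avoids $\beta B$ and the bracket is at most $7\theta\omega\operatorname{vol}Q$.

Cut each $D_j$ out of $E_j$. Then subdivide the sets $D_j$ by Lemma 6 of Appendix A, with radius $\beta/2$. The bracket bounds the total weight of the new walls. There are now two kinds of cells.

- A piece of $D_j$ lies in a translate of $\frac\beta2B$. Its differences lie in $\beta B$, and so avoid $\Lambda'$.
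- Suppose the closure of $\operatorname{int}E_j\setminus\overline{D_j}$ contained both $x$ and $x+l$, with $l\in\Lambda'$. Then $U_j+l$ would be an open neighborhood of $x+l$ disjoint from $\operatorname{int}E_j\setminus\overline{D_j}$, which is impossible.

Repeating $Q$ periodically therefore gives a foam that fits $\Lambda$ and has wall density at most $(1+7\theta)\omega$. Apply Lemma 5 and let $\omega$ decrease to $\kappa V^{-1/d}$:

$$\gamma_{\rm dm}\le\frac d{d-1}\,\kappa V^{-1/d}=\frac d{d-1}\,(7d^2)^{\frac1{d-1}}\,\kappa\,\Big(\frac{(\operatorname{vol}B)^{1/d}}2\Big)^{\frac1{d-1}} .$$

By (1), $(\operatorname{vol}B)^{1/d}/2\le\kappa/d$. The right side is thus at most $\eta_d\Phi(K)$. ∎

## 5. Lower and upper bounds for particular stencils

In low dimensions it is better to choose the foam and the lattice together. By a *prism* we mean a full-dimensional body $Z=H+[-v,v]$, where $H=-H$ is a convex polytope of dimension $d-1$ that tiles its linear span by the translations of a lattice $\Lambda_H$.

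**Theorem 3.** *Let $d\ge2$ and let the grids be favorable. If $B$ is contained in a prism $Z$, then $\gamma_{\rm dm}\le\Gamma(Z)$.*

*Proof.* Let $\nu$ be orthogonal to $H$, with $\nu\cdot v=1$. Then $h(\nu)\le1$ and $\det\Lambda_H=|\nu|\operatorname{vol}Z/2$. So $a\Lambda_H$ is admissible whenever $a>0$ and $a^{d-1}<2/\operatorname{vol}Z$.

For $0<a'<a$, the translates of $E=a'H+[-Nv,Nv]$ form a periodic foam that fits $a\Lambda_H$. Bounding $h$ by the support function of $Z$ gives

$$\frac{P(E)}{2\operatorname{vol}E}\le\frac{d-1}{2a'}+\frac1{2N}.$$

Apply Lemma 5, and let $N\to\infty$ and $a'\to(2/\operatorname{vol}Z)^{1/(d-1)}$. ∎

We call $K$ a *star of radius $r$* if its convex hull is the $\ell_1$ ball of radius $r$. This includes the axial stars of [4] and the solid stars of [8].

**Corollary.** *On favorable grids the following hold.*

*(a) Every stencil satisfies $\gamma_{\rm dm}<4\gamma_{\rm any}$. For $d=2,3$ we have $\Gamma(B)\le\gamma_{\rm any}\le\gamma_{\rm dm}\le\sqrt2\,\Gamma(B)$.*

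*(b) If $B$ is a prism, then $\gamma_{\rm any}=\gamma_{\rm dm}=\Gamma(B)$. The value is $(d-1)(2r)^{d/(d-1)}$ for the box $\{-r,\dots,r\}^d$, and $2r^2$ for a planar star of radius $r$.*

*(c) A three-dimensional star of radius $r$ satisfies*
$$\tfrac4{\sqrt3}\,r^{3/2}<\gamma_{\rm any}\le\gamma_{\rm dm}\le\sqrt8\,r^{3/2}.$$

*(d) For stars of fixed radius $r$ and $d\to\infty$, we have $\gamma_{\rm dm}/\gamma_{\rm any}\to1$ and*
$$(2e-o(1))\,r\le\gamma_{\rm any}\le\gamma_{\rm dm}\le(4e+o(1))\,r .$$

*Proof.* (a) Take $v\in\partial B$. Project $B$ along $v$ onto the linear hyperplane parallel to a supporting hyperplane at $v$, and call the image $C$. Then $B\subset C+[-v,v]$.

Choose a facet of $B$ with probability proportional to the volume of its cone from the origin. Put $\xi=n/h(n)$, where $n$ is its outer normal. Cauchy's projection formula gives

$$\operatorname{vol}(C+[-v,v])=d\operatorname{vol}B\cdot\mathbb E|\xi\cdot v| .$$

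Let $\Sigma=\mathbb E\,\xi\xi^{\mathsf T}$. Since $\mathbb E\,\xi^{\mathsf T}\Sigma^{-1}\xi=d$, some value $\xi_0$ has $m=\xi_0^{\mathsf T}\Sigma^{-1}\xi_0\ge d$. The vector $v_0=\Sigma^{-1}\xi_0/m$ satisfies $\|v_0\|\ge\xi_0\cdot v_0=1$ and $\mathbb E(\xi\cdot v_0)^2=1/m$. With $v=v_0/\|v_0\|$, the cylinder therefore has volume at most $\sqrt d\operatorname{vol}B$.

By Auerbach's lemma, $C$ lies in a symmetric parallelepiped of at most $(d-1)!$ times its volume. Theorem 3 gives

$$\gamma_{\rm dm}\le\big(\sqrt d\,(d-1)!\big)^{\frac1{d-1}}\,\Gamma(B).$$

The factor is $\sqrt2$ for $d=2$ and is below $3.2$ for $d\le6$. For $d\ge7$, Theorem 2 applies with $\eta_d\le\eta_7<3.7$.

For $d=3$ we use Mahler's bound [13] that a symmetric convex disc has lattice packing density at least $\sqrt3/2$. Equivalently, the disc lies in a symmetric hexagon or parallelogram of at most $2/\sqrt3$ times its area. This gives a prism of volume at most $2\operatorname{vol}B$, and hence the factor $\sqrt2$. In all cases the lower bounds come from Theorem 1 and (1).

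(b) Take $Z=B$.

(c) Here $\operatorname{vol}B=32r^3/3$. The body $B$ lies in the parallelepiped

$$|-x_1+x_2+x_3|\le2r,\qquad|x_1-x_2+x_3|\le2r,\qquad|x_1+x_2-x_3|\le2r,$$

which has volume $16r^3$. Apply Theorems 1 and 3. The first inequality is strict by Lemma 7 of Appendix A.

(d) Here $\operatorname{vol}B=(4r)^d/d!$, so $\Gamma(B)\to2er$. Apply Theorems 1 and 2 and inequality (1). ∎

The foams behind (d) cannot be ordinary loop tiles, however these are skewed. A tiling by unit-volume parallelepipeds has wall density $\sum_ih(\xi_i)$, where $\xi_1,\dots,\xi_d$ is the dual basis of the edge vectors. For a star, $h(\xi)\ge2r|\xi|/\sqrt d$. By Hadamard's inequality the wall density is then at least $2r\sqrt d$, whereas $\kappa\le4er$.

## 6. Conclusions and future work

For a single sweep with one-word lines on a favorable grid, the Kelvin constant of the difference body determines the optimal overhead within a factor $1+O(\log d/d)$. The lower bound allows general algebra and a fully associative cache, while the upper bound needs neither. For box stencils, a traversal on a direct-mapped cache has the optimal coefficient in every dimension.

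The results also describe the dependence on the size of the stencil in this regime. Up to absolute constant factors, the overhead is $d(\operatorname{vol}B)^{1/(d-1)}$. It depends on the number of stencil points only through their convex hull.

The exact coefficient for the 7-point stencil remains open. So does the behavior of $\Phi$ for the $(2d+1)$-point star within the limits $2e$ and $4e$. Our traversals are existence results, and we have not bounded the cost of generating them or the cache size at which the asymptotics become accurate. Longer cache lines and repeated sweeps are natural next cases.

## Appendix A: The Kelvin constant

The following partition is the standard one obtained from random translates [2, 9, 16].

**Lemma 6.** *Let $D$ be a Borel subset of an open cube $Q$, and let $a>0$. The cube can be tiled by finitely many cells, each lying in a translate of $aB$, whose walls inside $D$ have weight at most $(d/a)\operatorname{vol}D$.*

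*Proof.* Choose $z_1,z_2,\dots$ independently and uniformly in a cube $Q'\supset Q+2aB$. Let the $i$-th cell be the closure of the part of $Q$ first covered by $z_i+aB$. Almost surely finitely many translates cover $Q$.

Every wall point lies on the boundary of some $z_i+aB$ and outside the interiors of the earlier translates. So the expected weight inside $D$ is at most

$$\sum_{i\ge1}\frac{P(aB)\operatorname{vol}D}{\operatorname{vol}Q'}\Big(1-\frac{\operatorname{vol}(aB)}{\operatorname{vol}Q'}\Big)^{i-1}=\frac{P(aB)}{\operatorname{vol}(aB)}\operatorname{vol}D=\frac da\operatorname{vol}D .$$

Some outcome is no worse than the expectation. ∎

Put $p=d(\operatorname{vol}B)^{1/d}$. Lemma 6 with $D=Q_T$ and $\operatorname{vol}(aB)=1$ gives $\kappa\le p$.

Wulff's inequality [12] states that $P(E)\ge p(\operatorname{vol}E)^{1-1/d}$. For sets of volume at most 1 this is at least $p\operatorname{vol}E$. Summing over a partition gives $2F(T)+P(Q_T)\ge pT^d$, so $\kappa\ge p/2$. This proves (1).

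**Lemma 7.** *If $\Phi(K)=\Gamma(B)$, then $B$ tiles $\mathbb R^d$ by translations. In particular, $\Phi(K)>\Gamma(B)$ for stars in every dimension $d\ge3$.*

*Proof.* Equality means $\kappa=p/2$. Nearly optimal partitions of $Q_T$ then satisfy $\sum_j(P(E_j)-p\operatorname{vol}E_j)=o(T^d)$, and every term is nonnegative. For any $\delta>0$, the sets with $P(E_j)\le(1+\delta)p\operatorname{vol}E_j$ therefore fill all but $o(T^d)$ of the cube.

Each such set of positive volume has volume at least $(1+\delta)^{-d}$, and is within a factor $1+\delta$ of equality in Wulff's inequality. Let $B_1$ be the dilate of $B$ of unit volume. By the stability theorem of [3], the set differs from a translate of $B_1$ by volume at most $\varepsilon$, where $\varepsilon\to0$ as $\delta\to0$.

Two of these translates overlap in volume at most $2\varepsilon$. They become disjoint when shrunk about their centers by the factor $1-(3\varepsilon)^{1/d}$. Thus $B$ has translative packings of density arbitrarily close to 1, and by compactness it has a translative tiling.

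The facets of a convex translative tile are centrally symmetric [15]. The facets of an $\ell_1$ ball are simplices, which are not centrally symmetric for $d\ge3$. ∎

## Appendix B: The existence of sweep directions for favorable lattices

We prove Lemma 4. Write points of $\mathbb R^d$ as $(x_0,x')$ with $x'\in\mathbb R^{d-1}$, and put

$$u_s(x_0,x')=(x_0+s\cdot x',\,x'),\qquad g_t(x_0,x')=\big(e^tx_0,\,e^{-t/(d-1)}x'\big).$$

Let $\mathcal X$ be the space of lattices of determinant 1, with its invariant probability measure. We use the equidistribution of expanding horospheres [10]. For smooth compactly supported functions $f$ on $\mathbb R^{d-1}$ and $\psi$ on $\mathcal X$, it states that

$$\int f(s)\,\psi(g_tu_sL_0)\,ds\longrightarrow\int f\int_{\mathcal X}\psi\qquad(t\to\infty), \tag{6}$$

uniformly for $L_0$ in any compact subset of $\mathcal X$.

*Step a: the target lattice.* Let $\nu$ be the vector in the definition of admissibility, and choose $c$ with $h(\nu)<c<1$. Take volume-preserving linear coordinates $(x_0,x')$ with $x_0=\nu\cdot x/c$. The lattice

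$$\Lambda^+=\Lambda+\mathbb Z\,\nu/|\nu|^2$$

has determinant 1. Its points have $x_0\in c^{-1}\mathbb Z$, so those with $|x_0|<1/c$ are exactly the points of $\Lambda$.

*Step b: the direction.* The grids are favorable, so by Mahler's compactness criterion the lattices $L_0=S^{-1/d}L$ lie in a compact subset of $\mathcal X$. With $e^t=S^{1/d}$ we have

$$g_tu_sL_0=\Psi_s(L),\qquad\text{where}\quad\Psi_s(x)=(x_0+s\cdot x',\;x'/\lambda).$$

Apply (6) with nonnegative bump functions $f$ near $0$ and $\psi$ near $\Lambda^+$. Shrinking their supports slowly with $S$ gives vectors $s=s_S\to0$ such that $\Psi_s(L)\to\Lambda^+$.

Define $\tau_S$ by $\tau_S\cdot x=x_0+s\cdot x'$. Then $\tau_S\to\nu/c$, so $h(\tau_S)\le1$ for large $S$.

*Step c: the conflict vectors.* Let $l=(l_0,l')$ be a conflict vector with $|l|\le C\lambda$. Then $\Psi_s(l)$ is a bounded nonzero vector of $\Psi_s(L)$, and its first coordinate lies in $[-1,1]$. It is therefore within $o(1)$ of a nonzero vector of $\Lambda^+$, uniformly in $l$. By Step a, that vector belongs to $\Lambda$.

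The point $l/\lambda$ has the same last $d-1$ coordinates as $\Psi_s(l)$. Its first coordinate is $(\tau_S\cdot l-s\cdot l')/\lambda=o(1)$. Hence $l/\lambda$ is within $o(1)$ of the same nonzero vector of $\Lambda$. ∎
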